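\documentclass{autart}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\D{\mathbb D}
\def\cR{\mathcal R}
\def\cC{\mathcal C}
\def\cB{\mathcal B}
\def\dist{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Curvature of Output Error Models and the Confidence Level of the SPS Component around the Prediction Error Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The method of sign-perturbed sums (SPS) gives confidence sets of exact level for linear dynamical systems, but these sets can be disconnected. Kolumb\'an, Vajk and Schoukens suggested keeping only the component around the prediction error estimate, expecting a negligible loss of confidence. This paper determines when that is justified for stable scalar output error models in open loop and the covariance weighted SPS statistic. The analysis rests on a formula valid for every order: in the $H_2$ norm, the largest curvature of the model set at a system is $2/\Delta$, where $\Delta$ is its distance from the systems of lower order. For exciting inputs, independent symmetric sub-Gaussian noise and true poles that keep a margin from the imposed pole bound, the formula yields a finite sample bound on the loss as soon as $\Delta$ exceeds a noise floor. For Gaussian noise, asymptotically white inputs of small leverage and a pole bound tending to the unit circle, a sharp threshold is proved. Above it the component asymptotically keeps the full level, and below it its coverage tends to zero. In that regime, overestimating the order by one is enough to lose all coverage.
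\end{abstract}

\end{frontmatter}

\section{Introduction}

An identified model is of little use without a statement of its accuracy. The usual statement is an ellipsoid derived from the central limit theorem, and it can be misleading when the data say little about some part of the dynamics \cite{Garatti}. This is the situation in which a confidence set with a finite sample guarantee is most valuable.

The method of sign-perturbed sums (SPS) provides such sets under symmetric noise (\cite{CDC}, \cite{TSP}). It belongs to the family of perturbed datasets methods of Kolumb\'an, Vajk and Schoukens \cite{KVS}. In linear regression the SPS sets are star convex \cite{TSP}, and their asymptotic shape is known there \cite{WCC} and for ARX systems \cite{ARX}. For output error models the picture is different. Stationary points of the cost function are accepted by the test, and an example in \cite{KVS} shows a second component unrelated to the true system. Interval methods find only what lies in the initial box \cite{KW}. The authors of \cite{KVS} therefore suggested reporting the component around the prediction error estimate, and expected that little confidence would usually be lost. Szentp\'eteri, Kov\'acs and Cs\'aji \cite{SKC} recently observed the same spurious components in separable nonlinear models and proposed a test that refits every perturbed dataset globally. Their guarantees concern the whole set. To our knowledge, no bound on the coverage of the single component has been given.

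We answer this question for output error models with three results.

The first is geometric (Theorem~\ref{thm:curv}). The largest curvature of the set of stable systems of order $r$ at a point $G$, measured in $H_2$, is exactly $2$ divided by the optimal error of reducing $G$ by one order. The corresponding inequality is global, and it involves neither the order nor the location of the poles.

The second confirms the expectation of \cite{KVS} when this reduction error is above a noise floor (Theorem~\ref{thm:keep}). It is a finite sample bound for exciting inputs and symmetric sub-Gaussian noise, and its condition may be checked on the estimate in place of the true system.

The third shows that the expectation can fail completely, and locates the transition with the exact constant (Theorem~\ref{thm:law}). For Gaussian noise, asymptotically white inputs of small leverage and a model set that admits longer and longer time constants, the coverage of the component tends to the nominal level on one side of an explicit threshold and to zero on the other.

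Several ideas have precedents. Curvature was used to judge confidence regions in nonlinear regression by Bates and Watts \cite{BW}, and the two point form of curvature used here is Federer's \cite{Federer}. For matrices of fixed rank, curvature is governed by the smallest nonzero singular value \cite{FL}. The closest work on rational functions is that of Baratchart, Saff and Wielonsky \cite{BSW}, who control the Hessian of the $H_2$ criterion by comparison with approximants of lower degree. The fitting of noise by superfluous parameters is known from mixtures \cite{Hartigan}, overparametrized ARMA models \cite{Veres} and frequency estimation \cite{QK}. Lemma~\ref{lem:sard} follows Yomdin's approach to near-critical values \cite{YC}.

Section~\ref{sec:set} fixes the model and the test. Section~\ref{sec:curv} computes the curvature. The finite sample guarantee is proved in Section~\ref{sec:keep} and the threshold in Section~\ref{sec:law}. Section~\ref{sec:conc} discusses the scope of the results.

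\section{Output Error Models with SPS}
\label{sec:set}

Write $w=z^{-1}$ for the delay. The measurements are
\begin{equation}
Y_t=G_{\theta^*}(w)u_{t-1}+N_t,\qquad t=1,\dots,n,
\end{equation}
with a deterministic input and zero initial conditions. The models are
\[
G_\theta=B/A,\qquad A(w)=\prod_{j=1}^r(1-p_jw),\qquad \deg B<r,
\]
where $\theta\in\R^{2r}$ holds the real coefficients of $A$ and $B$. We call the $p_j$, which may be zero, the poles of $\theta$.

Let $\cR_r$ be the set of these transfer functions with all $|p_j|<1$, and let $\cR_0=\{0\}$. The order of $G$ is the least $k$ with $G\in\cR_k$. Transfer functions carry the $H_2$ norm and vectors the Euclidean norm. The errors of optimal model reduction are
\[
\Delta_s(G)=\dist(G,\cR_{r-s}),\qquad s=0,\dots,r.
\]

The parameter set $\Theta$ consists of all $\theta$ with poles in $\D_L=\{|p|\le1-1/L\}$, so $L$ is the largest admitted time constant. Let $Ug\in\R^n$ be the response of the system $g$ to the input. Then $Y=UG^*+N$ with $G^*=G_{\theta^*}$, $\theta^*\in\Theta$.

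\begin{assum}[Excitation]
\label{as:exc}
There are $\lambda>0$, $\kappa\ge1$ and $\ell>0$ such that every $g\in\cR_{6r}$ with poles in $\D_L$ satisfies
\[
\lambda\|g\|\le\|Ug\|\le\kappa\lambda\|g\|,\qquad \max_t\,(Ug)_t^2\le\ell\|Ug\|^2 .
\]
\end{assum}

Here $\kappa$ measures the colour of the input and $\ell$ the leverage of a single sample. The assumption is in force in all statistical statements below. It implies that $J(\theta)=\|Y-UG_\theta\|^2$ has a global minimizer on $\Theta$. Let $\hat\theta$ be any measurable choice of one, and put $\hat G=G_{\hat\theta}$.

\begin{rem}
\label{rem:input}
For fixed $r$ and $L=n^a$ with $0<a<1/2$, almost every sequence of independent random signs is an input with $\lambda^2\sim n$, $\kappa\to1$ and $\ell=O(L/n)$. Indeed, evaluating the orthonormal expansion (\ref{eq:chart}) below on $|w|=1+1/(2L)$ gives $\sum_k(1+1/(2L))^{2k}g_k^2\le C_r\|g\|^2$ for the impulse response. Hence $\sum_k|g_k|=O(\sqrt L)\|g\|$, and lags beyond $L\log^2n$ are negligible. On the remaining lags the sample covariance matrix of the input tends to the identity in norm, by Hoeffding's inequality applied to each entry.
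\end{rem}

\subsection{Building blocks of the test}

Let $W_1=I$, and let $W_2,\dots,W_m$ be diagonal matrices of independent fair signs, independent of $N$. Let $\Pi_\theta$ be the orthogonal projector onto the range of the Jacobian $\Psi_\theta$ of $\theta\mapsto UG_\theta$. The performance measures are
\begin{equation}
Z_i(\theta)=\|\Pi_\theta W_i(Y-UG_\theta)\|,\qquad i=1,\dots,m .
\end{equation}
Up to a constant, $Z_i$ is the norm of the gradient of the $i$th perturbed cost, weighted by the covariance estimate $(\Psi_\theta^T\Psi_\theta)^\dagger$ at the tested parameter. This is the weighting used in \cite{SKC}.

Fix $1\le q<m$. The parameter $\theta$ is accepted if at least $q$ of $Z_2,\dots,Z_m$ exceed $Z_1$, with ties resolved by one random permutation drawn in advance. Let $\cC\subset\Theta$ be the set of accepted parameters. For independent symmetric noise samples,
\begin{equation}
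\label{eq:exact}
\mathbb P(\theta^*\in\cC)=1-q/m
\end{equation}
by the general argument of \cite{CDC} and \cite{KVS}.

\begin{defn}
$\cC_0$ is the connected component of $\cC$ containing $\hat\theta$, or the empty set if $\hat\theta\notin\cC$. Its coverage is
\[
P_0=\mathbb P\bigl(G_\theta=G^*\text{ for some }\theta\in\cC_0\bigr).
\]
\end{defn}

\subsection{Spaces attached to the poles}

Put $b_a(w)=(w-a)/(1-\bar aw)$ and $E_a(w)=\sqrt{1-|a|^2}/(1-\bar aw)$. For a finite Blaschke product $b$, let $K_b=H_2\ominus bH_2$, with orthogonal projector $P_b$. Let $M_f$ be multiplication by $f\in H_\infty$. The following facts are standard: $K_b$ is invariant under every $M_f^*$, $K_b+K_{b'}\subset K_{bb'}$, and
\begin{equation}
\label{eq:dist}
\dist(g,K_b)=\|M_b^*g\|,\qquad \dist(E_a,K_b)=|b(a)| .
\end{equation}
We work with real coefficients and complexify when convenient, which changes no operator norm.

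With $b_\theta=\prod_jb_{p_j}$, the space $K_{b_\theta}$ consists of all fractions $B/A$ with the denominator of $\theta$. Let $b_G$ be the Blaschke product of the minimal representation of $G$, and put $T_G=K_{b_G^2}$.

The first derivatives of $G_\theta$ with respect to $\theta$ lie in $K_{b_\theta^2}$, and the second derivatives lie in $K_{b_\theta^3}$. If $G=G_\theta$ has order $r$, the first derivatives form a basis of $T_G$ by Sylvester's theorem, so $T_G$ is the tangent space. Otherwise their span still contains $T_G$, as one sees by keeping the cancelled factor fixed.

Distances between poles are always hyperbolic.

\section{Curvature of the model set}
\label{sec:curv}

\begin{thm}
\label{thm:curv}
Let $G$ be stable of order $r\ge1$. Then
\begin{equation}
\label{eq:curv}
\sup_{H\in\cR_r,\ H\ne G}\frac{\dist(H-G,T_G)}{\|H-G\|^2}=\frac1{\Delta_1(G)} .
\end{equation}
The supremum is approached along a smooth curve through $G$, so the largest normal curvature of $\cR_r$ at $G$ is $2/\Delta_1(G)$. Moreover, every pole $p$ of a system $H\in\cR_r$ satisfies
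\begin{equation}
\label{eq:pole}
|b_G(p)|\le\|H-G\|/\Delta_1(G).
\end{equation}
\end{thm}

By Kronecker's theorem, $\cR_k$ is the set of elements of $H_2$ whose Hankel matrix has rank at most $k$. It is therefore weakly closed. Hence best approximants exist and $\Delta_1(G)>0$.

The proof depends on one lemma, for which we recall Sarason's theorem \cite[Theorem 1 and Proposition 5.1]{Sarason}. Let $b$ be a Blaschke product of degree $r$, let $f\in H_\infty$, and suppose $s=\|M_f^*|_{K_b}\|>0$. Then $f+bH_\infty$ contains exactly one function of norm $s$, and it is $s\phi$ for a Blaschke product $\phi$ of degree less than $r$.

\begin{lem}
\label{lem:key}
If $G$ has order $r$ and $b=b_G$, then every real $f\in H_\infty$ satisfies
\[
\|M_f^*|_{K_b}\|\le\|M_f^*G\|/\Delta_1(G).
\]
\end{lem}

\begin{pf}
Assume $s>0$ and take $\phi$ from Sarason's theorem. It is real by uniqueness. Since $M_b^*$ vanishes on $K_b$, we have $M_f^*=sM_\phi^*$ there. As $K_\phi\subset\cR_{r-1}$,
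\[
\|M_f^*G\|=s\,\dist(G,K_\phi)\ge s\,\Delta_1(G).\qquad\qed
\]
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:curv}.}
Write $b=b_G$ and $\Delta=\Delta_1(G)$. Let $H\in K_\beta$, where $\beta$ is a real Blaschke product of degree $r$. Lemma~\ref{lem:key} with $f=\beta$ gives
\[
\|(I-P_\beta)P_b\|\le\dist(G,K_\beta)/\Delta\le\|H-G\|/\Delta .
\]
The two spaces have equal dimension, so $\|(I-P_b)P_\beta\|=\|M_b^*|_{K_\beta}\|$ has the same value. Applying this to $E_p\in K_\beta$ proves (\ref{eq:pole}). Applying it to $M_b^*H\in K_\beta$, whose norm is at most $\|H-G\|$, gives
\[
\dist(H-G,T_G)=\|M_b^*M_b^*H\|\le\|H-G\|^2/\Delta .
\]

For the converse, let $G'$ be a best approximant of $G$ in $\cR_{r-1}$ and let $\phi=b_{G'}$. Stationarity gives $G-G'\perp K_{\phi^2}$, and $G'\in K_\phi$. Therefore
\begin{equation}
\label{eq:phi}
\|M_\phi^*G\|=\|M_\phi^*M_\phi^*G\|=\Delta .
\end{equation}
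Write $G=B/A$ and $f=P_b\phi=F/A$, so that $M_f^*=M_\phi^*$ on $K_b$. On the unit circle, $\psi=b\bar f$ equals $A'/A$ with $A'(w)=w^rF(1/w)$. Write $P_b(\psi G)=B'/A$ and put
\[
v=P_b(\psi G)-\psi G=-b\,M_b^*(\psi G)=-b\,M_\phi^*G\in T_G .
\]
For small real $t$, the system $H_t=(B+tB')/(A+tA')$ lies in $\cR_r$, and
\[
H_t-G=\frac{tv}{1+t\psi}=tv-t^2\psi v+O(t^3).
\]
By (\ref{eq:phi}), $\|v\|=\Delta$ and $\dist(\psi v,T_G)=\|M_f^*M_\phi^*G\|=\Delta$. The ratio in (\ref{eq:curv}) thus tends to $1/\Delta$ as $t\to0$. \qed
\end{pf*}

\begin{rem}
\label{rem:comp}
Lemma~\ref{lem:key} and (\ref{eq:phi}) show that $\Delta_1(G)$ is the minimum of $\|M_f^*G\|/\|M_f^*|_{K_b}\|$ over nonzero real polynomials $f$ of degree less than $r$. With the Frobenius norm in the denominator, this becomes a generalized eigenvalue problem of size $r$. The resulting minimum lies between $\Delta_1(G)/\sqrt r$ and $\Delta_1(G)$.
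\end{rem}

\section{Keeping the confidence level}
\label{sec:keep}

\begin{thm}
\label{thm:keep}
There is an absolute constant $c_0$ with the following property. Let Assumption~\ref{as:exc} hold, and let the poles of $\theta^*$ have modulus at most $1-6r/L$. Let the $N_t$ be independent and symmetric, with $\mathbb Ee^{xN_t}\le e^{x^2\sigma^2/2}$ for all real $x$. For $0<\varepsilon<1$ put
\[
\Delta_{\min}=c_0\frac{\kappa\sigma}{\lambda}\sqrt{r\log(\kappa L)+\log(m/\varepsilon)},\qquad
\varepsilon'=\varepsilon+4rm\,e^{-1/(8\ell)} .
\]
Outside an event of probability at most $\varepsilon'$, the following implication holds. If $\Delta_1(G^*)\ge\Delta_{\min}$ or $\Delta_1(\hat G)\ge\Delta_{\min}$, then $\cC_0$ contains every accepted $\theta$ with
\begin{equation}
\label{eq:ball}
\|U(G_\theta-G^*)\|\le\varrho:=\lambda\Delta_1(G^*)/(224\kappa).
\end{equation}
In particular, if $\Delta_1(G^*)\ge\Delta_{\min}$, then
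\[
1-q/m-\varepsilon'\le P_0\le1-q/m .
\]
\end{thm}

Fix a system of order $r$ and the values of $L$, $m$ and $\sigma$. For a bounded input with $\lambda^2\ge cn$ and bounded $\kappa$, we have $\ell=O(1/n)$, and the loss is exponentially small in $n$.

The theorem also gives a rule that does not require the true order to equal $r$. Report $\cC_0$ if $\Delta_1(\hat G)$, or its lower bound from Remark~\ref{rem:comp}, is at least $\Delta_{\min}$, and report $\cC$ otherwise. This rule has coverage at least $1-q/m-\varepsilon'$.

\subsection{Structure of the confidence set near the true system}

We first isolate the deterministic part of the proof. Write $\Delta=\Delta_1(G^*)$, suppose $\Delta>0$, and let
\[
\cB=\{G\in\cR_r:\|G-G^*\|\le\Delta/2\}.
\]
Every $G\in\cB$ has order $r$ and $\Delta_1(G)\ge\Delta/2$. By (\ref{eq:pole}), its poles satisfy $|b_{G^*}(p)|\le1/2$. Hence each of them lies within a distance depending only on $r$ of some true pole $p_j^*$. If all $|p_j^*|\le1-6r/L$, then also
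\[
\frac34\le1-|b_{G^*}(p)|^2\le\sum_j\frac{(1-|p|^2)(1-|p_j^*|^2)}{|1-\bar p_j^*p|^2}\le\frac23L(1-|p|),
\]
so $|p|<1-1/L$. We may thus identify $\cB$ with a compact subset of the interior of $\Theta$, on which $\theta\mapsto UG_\theta$ is an injective immersion.

\begin{lem}
\label{lem:flow}
Let $\Delta>0$ and all $|p_j^*|\le1-6r/L$. Let $\nu$ bound the norm of the projection of $W_iN$ onto $UK_{b_{\theta_1}b_{\theta_2}b_{\theta_3}}$ for all $i$ and all $\theta_1,\theta_2,\theta_3\in\cB\cup\{\hat\theta\}$. Suppose that
\[
\nu\le\varrho,\qquad \|\Pi_{\theta^*}W_i\Pi_{\theta^*}\|\le1/2\quad(i\ge2).
\]
Then $\cC_0$ contains every accepted $\theta$ satisfying (\ref{eq:ball}).
\end{lem}

The second hypothesis is a quantitative form of the sufficient excitation condition of \cite{KVS}.

\begin{pf}
Rescale so that $\lambda=1$. Write $x=UG$ and $\omega=4\kappa/\Delta$, so that $\omega\varrho=1/56$. For $G\in\cB$ and any model $G'$, Theorem~\ref{thm:curv} and Assumption~\ref{as:exc} give
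\begin{equation}
\label{eq:out}
\|(I-\Pi_x)(x'-x)\|\le\kappa\|G'-G\|^2/\Delta_1(G)\le\tfrac12\omega\|x'-x\|^2 .
\end{equation}
Hence the second fundamental form $\mathrm{II}$ of $U\cB$ satisfies $\|\mathrm{II}(v,v)\|\le\omega\|v\|^2$. By polarization, $\|\mathrm{II}(v,v')\|\le\omega\|v\|\|v'\|$.

Along a curve, $\dot\Pi=D+D^T$, where $D=\mathrm{II}(\dot x,\Pi\,\cdot)$ maps the tangent space to the normal space. Thus $\|\dot\Pi\|\le\omega\|\dot x\|$. The symmetric matrix $\dot\Pi$ has its range in $UK_{b_G^3}$, so it annihilates the orthogonal complement of that space. As long as $\|x-x^*\|\le5\varrho$, it follows that
\begin{equation}
\label{eq:dpi}
\|\dot\Pi W_i(Y-x)\|\le\omega(\nu+5\varrho)\|\dot x\|\le\tfrac3{28}\|\dot x\| .
\end{equation}

Start the gradient flow $\dot x=\Pi_x(Y-x)$ at any point within $\varrho$ of $x^*$. Its speed is $Z_1$, which is initially at most $2\varrho$. Since $\ddot x=\dot\Pi(Y-x)-\dot x$, inequality (\ref{eq:dpi}) gives
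\begin{equation}
\label{eq:z1}
\dot Z_1\le-\tfrac{25}{28}Z_1 .
\end{equation}
The trajectory therefore has length less than $4\varrho$. It stays within $5\varrho<\Delta/2$ of $x^*$, exists for all times, and converges to a stationary point $\bar x$.

The vector $(I-\Pi_{\bar x})(\hat x-\bar x)$ lies in $UK_{b_{\bar\theta}^2b_{\hat\theta}}$. Stationarity and (\ref{eq:out}) give
\[
\begin{aligned}
0\ge J(\hat\theta)-J(\bar\theta)&=\|\hat x-\bar x\|^2-2\langle Y-\bar x,(I-\Pi_{\bar x})(\hat x-\bar x)\rangle\\
&\ge(1-6\omega\varrho)\|\hat x-\bar x\|^2 .
\end{aligned}
\]
So every such trajectory ends at $\hat\theta$, including the one started at $x^*$.

Each point of these trajectories is thus joined to $x^*$, through $\hat x$, by a path of length at most $8\varrho$. This gives $\|\Pi_x-\Pi_{x^*}\|\le1/7$, and so $\|\Pi_xW_i\Pi_x\|\le\frac12+\frac27$ for $i\ge2$. Differentiating $\Pi_xW_i(Y-x)$, we obtain for almost all times
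\[
|\dot Z_i|\le\bigl(\tfrac12+\tfrac27+\tfrac3{28}\bigr)Z_1=\tfrac{25}{28}Z_1 .
\]
By (\ref{eq:z1}), no difference $Z_1-Z_i$ increases along the flow. A trajectory that starts in $\cC$ therefore stays in $\cC$, together with its limit $\hat\theta$. \qed
\end{pf}

\subsection{The noise level}

To bound $\nu$ we need coordinates that remain regular near the unit circle. Given points $a_1,\dots,a_k$ of the unit disc, put $\beta_j=b_{\zeta_j}\circ b_{a_j}$ and
\begin{equation}
\label{eq:chart}
g_{\zeta,c}=\sum_{j=1}^kc_j\,\beta_1\cdots\beta_{j-1}\,(E_{\zeta_j}\circ b_{a_j})E_{a_j}.
\end{equation}
The map $f\mapsto(f\circ b_a)E_a$ is unitary on $H_2$, so (\ref{eq:chart}) is the orthonormal Takenaka--Malmquist expansion of $K_{\beta_1\cdots\beta_k}$. The zero of $\beta_j$ is as far from $a_j$ as $\zeta_j$ is from $0$.

If these distances and $\|c\|$ are at most $R$, then $(\zeta,c)\mapsto g_{\zeta,c}$ is Lipschitz with constant $C(R)k^2$, whatever the $a_j$ are. This follows from the local Lipschitz continuity of $\zeta\mapsto b_\zeta\in H_\infty$ and $\zeta\mapsto E_\zeta\in H_2$.

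Fix a maximal $1$-separated subset of $\D_L$. By comparison of hyperbolic areas it has $O(L)$ points. A \emph{cell} is specified by $k\le3r$ of these points, with repetitions allowed. It consists of the real Blaschke products of degree $k$ whose zeros lie in $\D_L$, each within distance $1$ of its assigned point. By (\ref{eq:chart}), the union of the unit balls of $K_b$ over one cell has $\delta$-nets of size $(Cr/\delta)^{Cr}$.

We use Dudley's inequality in the following form \cite[Section 8.1]{Vershynin}. Let $V$ be a symmetric subset of the unit ball with $\delta$-nets of size $(a/\delta)^k$ for $0<\delta\le1$, where $a\ge3$. For noise as in Theorem~\ref{thm:keep},
\[
\sup_{v\in V}\langle N,v\rangle\le C\sigma(\sqrt{k\log a}+x)
\]
with probability at least $1-2e^{-x^2}$.

\begin{pf*}{Proof of Theorem~\ref{thm:keep}.}
Take $\lambda=1$. Let $\nu$ be the supremum of the norms in Lemma~\ref{lem:flow} over all triples in $\Theta$. The unit vectors of the spaces involved have $\delta$-nets of size $(CL)^{3r}(Cr\kappa/\delta)^{Cr}$. Each $W_iN$ is distributed as $N$, and $L\ge6r$. If $c_0$ is large enough, Dudley's inequality and a union bound give $\nu\le\Delta_{\min}/(226\kappa)$ with probability at least $1-\varepsilon$.

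Let $y_t^T$ be the rows of a matrix whose columns are an orthonormal basis of the range of $\Pi_{\theta^*}$. Then $\|y_t\|^2\le\ell$, so $\sum_t(y_ty_t^T)^2\preceq\ell I$. For symmetric $k\times k$ matrices $A_t$ and fair signs $\alpha_t$, we have \cite{Tropp}
\[
\mathbb P\Bigl(\Bigl\|\sum_t\alpha_tA_t\Bigr\|\ge x\Bigr)\le2k\exp\Bigl(-\frac{x^2}{2\|\sum_tA_t^2\|}\Bigr).
\]
Hence the second hypothesis of Lemma~\ref{lem:flow} fails with probability at most $4rm\,e^{-1/(8\ell)}$.

Finally, $J(\hat\theta)\le J(\theta^*)$ implies $\|\hat G-G^*\|\le2\nu$. Either condition of the theorem therefore gives $\Delta\ge\Delta_{\min}-2\nu$, which is positive and at least $224\kappa\nu$. Lemma~\ref{lem:flow} applies. If $\Delta>0$, then $\theta^*$ is the only parameter representing $G^*$, and the bounds on $P_0$ follow from (\ref{eq:exact}). \qed
\end{pf*}

\section{Losing the confidence level}
\label{sec:law}

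We now consider a sequence of experiments in which $r$, $m$ and $q$ are fixed. Everything else, including the true system, may vary.

\begin{thm}
\label{thm:law}
Let the $N_t$ be independent $\mathcal N(0,\sigma^2)$ variables, and let Assumption~\ref{as:exc} hold with
\[
L\to\infty,\qquad\kappa\to1,\qquad\ell\log L\to0,\qquad L\bigl(1-\max_j|p_j^*|\bigr)\to\infty .
\]
Define, omitting the second term when $r=1$,
\begin{equation}
\gamma=\frac{\lambda^2}{2\sigma^2}\min\Bigl\{\min_{1\le s\le r}\frac{\Delta_s(G^*)^2}{s\log\log L},\ \min_{1\le s\le r/2}\frac{\Delta_{2s}(G^*)^2}{s\log L}\Bigr\}.
\end{equation}
If $\liminf\gamma>1$, then $P_0\to1-q/m$. If $\limsup\gamma<1$, then $P_0\to0$.
\end{thm}

\begin{cor}
Fix a stable system and a Gaussian noise variance, and take the input and $L$ of Remark~\ref{rem:input}. If $r$ equals the true order, then $P_0\to1-q/m$. If $r$ exceeds the true order, then $P_0\to0$, at every nominal level.
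\end{cor}

The corollary follows because $\gamma\to\infty$ in the first case and $\gamma=0$ in the second.

The threshold has a simple meaning. By fitting the noise, a real pole can lower the cost by about $2\sigma^2\log\log L$, and a complex pair by about $2\sigma^2\log L$. If $\gamma<1$, the estimate spends some poles in this way. We will show that it is then enclosed by rejected models.

Two lemmas precede the proof. The first says that distant poles generate nearly orthogonal spaces.

\begin{lem}
\label{lem:orth}
For finite Blaschke products $b$ and $b'$,
\[
\|P_{b'}P_b\|^2\le\sum_{p,p'}(1-|b_p(p')|^2),
\]
where $p$ and $p'$ run over their zeros with multiplicity. In particular, $\|P_{b'}P_b\|\to0$ if the degrees stay bounded and the distance between the two zero sets tends to infinity.
\end{lem}

\begin{pf}
For a unit vector $v\in K_b$, we have $\|P_{b'}v\|^2=1-\|M_{b'}^*v\|^2$. Apply the factors of $M_{b'}^*$ one at a time. The current vector $v'$ stays in the unit ball of $K_b$. The factor with zero $p'$ lowers its squared norm by
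\[
|\langle v',E_{p'}\rangle|^2\le1-|b(p')|^2\le\sum_p(1-|b_p(p')|^2).\qquad\qed
\]
\end{pf}

The second lemma provides spheres on which the gradient is not small. It does not require their centres to be bounded.

\begin{lem}
\label{lem:sard}
Let $H_n\in\cR_k$ with $k$ fixed. There are a subsequence and a Lebesgue null set $\Sigma\subset\R$ with the following property. If, along a further subsequence, $G_n\in\cR_k$ satisfy
\[
\|G_n-H_n\|^2\to t\in\R,\qquad \|P_{b_{G_n}^2}(G_n-H_n)\|\to0,
\]
then $t\in\Sigma$.
\end{lem}

\begin{pf}
For positive integers $R$ and $j$, let $S_n(R,j)$ be the set of $G\in\cR_k$ whose poles are each within distance $R$ of a pole of $H_n$, and for which
\[
\|G-H_n\|\le R,\qquad\|P_{b_G^2}(G-H_n)\|\le1/j .
\]
We claim that the values of $\|G-H_n\|^2$ on this set lie in $C_k$ intervals of length $C_{k,R}/j$.

Fix the order of $G$ and, for each of its poles, a nearby pole of $H_n$. The number of choices is bounded in terms of $k$. Represent $G-H_n\in K_{b_Gb_{H_n}}$ by (\ref{eq:chart}), with poles of $H_n$ as the points $a_j$.

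The admissible $(\zeta,c)$ form a semialgebraic set of bounded size. Its complexity depends only on $k$, by the Tarski--Seidenberg theorem, because inner products of stable rational functions are rational in their coefficients. A semialgebraic set of bounded complexity in a ball has boundedly many components. Two points of one component are joined within it by a semialgebraic path of length at most a constant times the radius \cite[Chapter 4]{YC}.

Along such a path the order of $G$ is constant, so $\dot G\in T_G$. The derivative of $\|G-H_n\|^2$ is therefore at most $2\|\dot G\|/j$ in modulus. The Lipschitz property of (\ref{eq:chart}) proves the claim.

Choose a diagonal subsequence along which these intervals converge for every $(R,j)$. Let $\Sigma(R,j)$ be the union of the closed limit intervals. Then $\Sigma=\bigcup_R\bigcap_j\Sigma(R,j)$ is a null set.

Given $G_n$ as in the statement, pass to a subsequence and write $G_n=G_n'+G_n''$ by partial fractions. Here the poles of $G_n'$ stay at bounded distance from those of $H_n$, and the poles of $G_n''$ move infinitely far away. By Lemma~\ref{lem:orth}, $G_n'-H_n$ and $G_n''$ are asymptotically orthogonal, hence bounded. Since $G_n''\in T_{G_n}$,
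\[
\|G_n''\|^2=\langle G_n-H_n,G_n''\rangle+o(1)\to0 .
\]
As $T_{G_n'}\subset T_{G_n}$, there is an $R$ such that, for each $j$, eventually $G_n'\in S_n(R,j)$. Thus $t\in\Sigma$. \qed
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:law}.}
Rescale so that $\lambda=\sigma=1$. It suffices to find, in every subsequence, a further subsequence with the asserted limit. Write $\Delta_s=\Delta_s(G^*)$ and put
\[
h_1^2=2\log\log L,\qquad h_2^2=2\log L,\qquad R=\log\log\log L,
\]
\[
\mu_d=\min_{0\le s\le r/d}\bigl(\Delta_{ds}^2-sh_d^2\bigr)\le0,\qquad d=1,2 .
\]
Let $\xi_i(g)=\langle W_iN,Ug\rangle$, and let $\|\xi_i\|_b$ be the norm of this functional on $K_b$. For $g=G_\theta-G^*$,
\begin{equation}
\label{eq:cost}
J(\theta)-J(\theta^*)=\|Ug\|^2-2\xi_1(g).
\end{equation}
Since $\kappa\to1$, we have $\langle Ug,Ug'\rangle=\langle g,g'\rangle+o(\|g\|\|g'\|)$, uniformly for $g,g'\in\cR_{3r}$ with poles in $\D_L$.

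Let $Q_1$ be the set of poles of $\theta^*$, and let $Q_2=Q_1\cup(-1,1)$. Consider a real Blaschke product of degree at most $3r$ with zeros in $\D_L$. We say it has \emph{type} $(d,s)$ if there are $s$ centres in $\D_L$, real when $d=1$, such that each zero is within distance $R$ of $Q_d$, of a centre, or of the conjugate of a centre.

\emph{i. Three likely events.} With probability tending to one, the following hold for all $i\ge2$, $d\in\{1,2\}$ and $s\le r$, with deterministic $o(\cdot)$ terms:
\begin{align}
|\langle Ug,W_iUg'\rangle|&\le o(1)\|g\|\|g'\|&&\text{for $g,g'\in\cR_{3r}$ with poles in $\D_L$},\label{eq:E1}\\
\|\xi_1\|_b^2+\|\xi_i\|_b^2&\le(s+o(1))h_d^2&&\text{for $b$ of type $(d,s)$},\label{eq:E2}\\
J(\hat\theta)-J(\theta^*)&\le\mu_d+o(h_d^2).\label{eq:E3}
\end{align}

The inner product in (\ref{eq:E1}) is a sum of random signs with coefficients $(Ug)_t(Ug')_t$. For $\|g\|,\|g'\|\le1$, this coefficient vector is an $O(\sqrt\ell)$-Lipschitz function of $(g,g')$. Dudley's inequality bounds the expected supremum by $O(\sqrt{\ell\log L})=o(1)$.

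For (\ref{eq:E2}), condition on signs that satisfy (\ref{eq:E1}). The square root of the left side is the supremum of $\langle N,Ug+W_iUg'\rangle$ over $g,g'\in K_b$ with $\|g\|^2+\|g'\|^2\le1$. These variables are Gaussian with variance at most $1+o(1)$. Over one cell, the supremum has mean $O(1)$ by Dudley's inequality. By Gaussian concentration, it exceeds its mean by $x$ with probability at most $\exp(-x^2/(2+o(1)))$.

It remains to count cells. For $d=2$, each centre has $O(L)$ positions up to distance $1$, and each zero then has $e^{O(R)}\log L$ positions. For $d=1$, these numbers are $O(\log L)$ and $e^{O(R)}$. So $\exp((s+o(1))h_d^2/2)$ cells cover type $(d,s)$, and a union bound gives (\ref{eq:E2}).

For (\ref{eq:E3}), let $s$ attain $\mu_d$. The case $s=0$ is trivial. Otherwise $\Delta_{ds}=O(h_d)$. Take a best approximant of $G^*$ in $\cR_{r-ds}$ and, along a subsequence, discard the partial fractions whose poles move infinitely far from $Q_1$. By Lemma~\ref{lem:orth}, the remainder $G'$ satisfies $\|G'-G^*\|\le\Delta_{ds}+o(h_d)$. Its poles eventually lie in $\D_L$, because $L(1-\max|p_j^*|)\to\infty$.

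Choose $\exp((1-o(1))h_d^2/2)$ candidate poles at mutual distance at least $R$ and at distance at least $R/2$ from $Q_1$. For $d=1$ take them in $\D_L\cap\R$. For $d=2$ take them on the boundary of $\D_L$, with arguments in $[\pi/4,3\pi/4]$. To each candidate attach a real system $v$ of norm one with that pole, together with its conjugate if $d=2$.

The Gaussian variables $\xi_1(v)$ have variances $1+o(1)$ and uniformly vanishing correlations. Divide the candidates into $s$ groups of nearly equal size. By the Sudakov--Fernique comparison with independent variables and Gaussian concentration \cite{Vershynin}, with probability tending to one each group contains a $v_j$ with $\xi_1(v_j)\ge(1-o(1))h_d$. Insert the model $G'+h_d\sum_jv_j$ in (\ref{eq:cost}). Lemma~\ref{lem:orth} and (\ref{eq:E2}) for type $(d,0)$ show that the result is at most $\Delta_{ds}^2-sh_d^2+o(h_d^2)$.

The rest of the proof is deterministic. We fix any sequence of outcomes satisfying (\ref{eq:E1})--(\ref{eq:E3}) and pass to subsequences freely.

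\emph{ii. The poles of the estimate.} We may assume that all distances between the poles under consideration, and their distances from the real axis, either stay bounded or tend to infinity. Group the poles into clusters by joining those at bounded distance and joining conjugates. Call a cluster \emph{$d$-stray} if its distance from $Q_d$ tends to infinity. A parameter with a pole in a $d$-stray cluster has at least $d$ poles in it.

Take $d=2$, or take $d=1$ if $\hat\theta$ has no $2$-stray cluster. In the latter case the $1$-stray clusters stay near the real axis and admit real centres. Write $h=h_d$. The product $b_{\hat\theta}b_{\theta^*}$ has type $(d,r)$. Hence $J(\hat\theta)\le J(\theta^*)$, (\ref{eq:cost}) and (\ref{eq:E2}) give $\|\hat G-G^*\|=O(h)$.

Let $s$ be the number of $d$-stray clusters of $\hat\theta$. By partial fractions,
\[
\hat G=G_0+G_{\rm re}+F_1+\dots+F_s .
\]
Here $G_0$ has the poles that stay near $Q_1$, each $F_j$ belongs to one stray cluster, and $G_{\rm re}$ has the remaining poles. By Lemma~\ref{lem:orth}, the terms $G_0-G^*$, $G_{\rm re}$ and $F_j$ are asymptotically orthogonal, so each is $O(h)$. Also $\|G_0-G^*\|\ge\Delta_{ds}$. Equation (\ref{eq:cost}) and (\ref{eq:E2}) for type $(d,0)$ give
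\[
J(\hat\theta)-J(\theta^*)=\|G_0-G^*\|^2+\|G_{\rm re}\|^2+\sum_j\bigl(\|F_j\|^2-2\xi_1(F_j)\bigr)+o(h^2).
\]
By (\ref{eq:E2}) for type $(d,1)$, the $j$th summand is at least $(\|F_j\|-h)^2-h^2-o(h^2)$. The right side is therefore at least $\Delta_{ds}^2-sh^2-o(h^2)$. Comparison with (\ref{eq:E3}) shows that all these bounds are tight. With $F=\sum_jF_j$ and $H=G^*+F$, we obtain
\begin{gather}
\Delta_{ds}^2-sh^2=\mu_d+o(h^2),\qquad\|\hat G-H\|^2=\Delta_{ds}^2+o(h^2),\label{eq:tight}\\
\|F_j\|=h+o(h),\qquad\xi_1(F_j)=h^2+o(h^2).\label{eq:F}
\end{gather}

\emph{iii. A stray cluster isolates the estimate.} Suppose that $s\ge1$ and that, along the sequence, $\cC_0$ contains a parameter representing $G^*$. We derive a contradiction.

We may assume that $\Delta_{ds}^2/h^2$ has a finite limit $a$. Apply Lemma~\ref{lem:sard} to $H/h$, and choose $\tau\in(0,1/4)$ with $a+\tau\notin\Sigma$. Consider the two conditions
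\begin{equation}
\label{eq:wall}
\|G_\theta-H\|^2\le(a+\tau)h^2,\qquad\langle G_\theta-G^*,F_1\rangle\ge h^2/2 .
\end{equation}
Eventually $\hat\theta$ satisfies both strictly, while a parameter representing $G^*$ violates the second. As $\cC_0$ is connected, it contains a $\theta$ that satisfies both, with equality in at least one. Write $G=G_\theta$.

Suppose that $\theta$ has poles in $s'$ of the $s$ stray clusters of $\hat\theta$, with corresponding partial fractions $G_j$, and in $t$ further $d$-stray clusters. Its part near $Q_1$ then has order at most $r-d(s'+t)$. By Lemma~\ref{lem:orth} and (\ref{eq:F}),
\[
\begin{aligned}
\|G-H\|^2&\ge\Delta_{d(s'+t)}^2+(s-s')h^2+\sum\|G_j-F_j\|^2-o(h^2)\\
&\ge(a+t)h^2+\sum\|G_j-F_j\|^2-o(h^2),
\end{aligned}
\]
where the sums run over the $s'$ occupied clusters. The second line uses $\Delta_{d(s'+t)}^2\ge\mu_d+(s'+t)h^2$ and (\ref{eq:tight}).

It follows that $t=0$ and $\|G_j-F_j\|\le(\sqrt\tau+o(1))h$. The inner product in (\ref{eq:wall}) is then $o(h^2)$ if the first cluster is unoccupied, and at least $(1-\sqrt\tau-o(1))h^2$ otherwise. In neither case does it equal $h^2/2$. Therefore
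\begin{equation}
\label{eq:sphere}
\|G-H\|^2=(a+\tau)h^2 .
\end{equation}

Since $t=0$, the product $b=b_\theta^2b_{\hat\theta}$ has type $(d,s)$, and $F\in K_b$. Let $\eta\in K_b$ represent $\xi_1$ on $K_b$. Both $\|F\|^2$ and $\langle\eta,F\rangle$ equal $sh^2+o(h^2)$. Thus (\ref{eq:E2}) gives
\[
\|\eta-F\|^2+\|\xi_i\|_b^2=o(h^2),\qquad i\ge2 .
\]
The range of $\Pi_\theta$ lies in $UK_b$, and $\|G-G^*\|=O(h)$. Together with (\ref{eq:E1}), this shows that $Z_i(\theta)=o(h)$ for every $i\ge2$. Since $\theta$ is accepted, $Z_1(\theta)=o(h)$ as well.

For a unit vector $v\in T_G$, the vector $Uv$ lies in the range of $\Pi_\theta$. Hence, uniformly in $v$,
\[
o(h)=\langle Y-UG,Uv\rangle=\langle\eta+G^*-G,v\rangle+o(h)=\langle H-G,v\rangle+o(h).
\]
With (\ref{eq:sphere}), Lemma~\ref{lem:sard} now gives $a+\tau\in\Sigma$, a contradiction.

\emph{iv. Conclusion.} Apply step ii with $d=2$ and, if it gives $s=0$, again with $d=1$. There are two cases.

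Suppose one of these applications gives $s\ge1$. Then (\ref{eq:tight}) and $\mu_d\le0$ give $\limsup\gamma\le1$ along the subsequence. By step iii, $\cC_0$ cannot cover $G^*$ throughout it.

Suppose both give $s=0$. Then (\ref{eq:tight}) gives $\mu_d=o(h_d^2)$ for $d=1,2$, so $\liminf\gamma\ge1$ and $\Delta_1\ge(1-o(1))h_1$. It also gives $\|\hat G-G^*\|=o(h_1)$, so $\hat G\in\cB$. All products in Lemma~\ref{lem:flow} now have type $(1,0)$, and (\ref{eq:E2}) allows $\nu=o(h_1)$. The other hypothesis of that lemma follows from (\ref{eq:E1}). Hence, eventually, $\cC_0$ covers $G^*$ exactly when $\theta^*\in\cC$.

If $\limsup\gamma<1$, only the first case can occur. So, from some index on, no outcome in the likely event has $\cC_0$ covering $G^*$, and $P_0\to0$. If $\liminf\gamma>1$, only the second case can occur, and (\ref{eq:exact}) gives $P_0\to1-q/m$. \qed
\end{pf*}

\section{Concluding Remarks}
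\label{sec:conc}

Whether the SPS component around the prediction error estimate can be trusted is a question about model reduction. If every system of lower order fits visibly worse than the true one, the model set is nearly flat at the scale of the noise. Gradient descent from an accepted true system then reaches the estimate without leaving the confidence set. If poles can be spared at a cost below the threshold, the estimate spends them on the noise. The full set still has its level, but asymptotically all of its coverage comes from the components that a local search discards.

The failure is not caused by the estimate lying on the boundary of $\Theta$. The argument of step iii applies to every component that comes within $o(h)$ of $\hat G$.

The results have limits. They concern scalar output error models in open loop, a global minimizer of the cost, and the weighted gradient; the unweighted gradient is not treated. The constant $c_0$ has not been optimized, and the rule following Theorem~\ref{thm:keep} needs an upper bound on $\sigma$. Theorem~\ref{thm:law} is an asymptotic statement for Gaussian noise and nearly white inputs. Its thresholds grow slowly with $L$, so it does not quantify the loss for short records, and it leaves the window $\gamma\to1$ open.

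Theorem~\ref{thm:curv} involves no statistical assumption, and Lemma~\ref{lem:flow} holds for arbitrary orthogonal matrices $W_i$. Both therefore apply unchanged to the permutation method of \cite{KVS}.

\begin{thebibliography}{99}

\bibitem{BSW}
L.~Baratchart, E.~B. Saff, and F.~Wielonsky.
A criterion for uniqueness of a critical point in $H^2$ rational approximation.
{\em Journal d'Analyse Math\'ematique}, 70:225--266, 1996.

\bibitem{BW}
D.~M. Bates and D.~G. Watts.
Relative curvature measures of nonlinearity.
{\em Journal of the Royal Statistical Society B}, 42(1):1--25, 1980.

\bibitem{ARX}
A.~Car\`e, E.~Weyer, B.~Cs. Cs\'aji, and M.~C. Campi.
Signed-perturbed sums estimation of ARX systems: Exact coverage and strong consistency.
{\em SIAM Journal on Control and Optimization}, 63(3):1902--1928, 2025.

\bibitem{CDC}
B.~Cs. Cs\'aji, M.~C. Campi, and E.~Weyer.
Sign-perturbed sums (SPS): A method for constructing exact finite-sample confidence regions for general linear systems.
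In {\em 51st IEEE Conference on Decision and Control}, pages 7321--7326, 2012.

\bibitem{TSP}
B.~Cs. Cs\'aji, M.~C. Campi, and E.~Weyer.
Sign-perturbed sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models.
{\em IEEE Transactions on Signal Processing}, 63(1):169--181, 2015.

\bibitem{Federer}
H.~Federer.
Curvature measures.
{\em Transactions of the American Mathematical Society}, 93:418--491, 1959.

\bibitem{FL}
F.~Feppon and P.~F.~J. Lermusiaux.
A geometric approach to dynamical model order reduction.
{\em SIAM Journal on Matrix Analysis and Applications}, 39(1):510--538, 2018.

\bibitem{Garatti}
S.~Garatti, M.~C. Campi, and S.~Bittanti.
Assessing the quality of identified models through the asymptotic theory -- when is the result reliable?
{\em Automatica}, 40(8):1319--1332, 2004.

\bibitem{Hartigan}
J.~A. Hartigan.
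A failure of likelihood asymptotics for normal mixtures.
In {\em Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, volume~II, pages 807--810, 1985.

\bibitem{KW}
M.~Kieffer and E.~Walter.
Guaranteed characterization of exact non-asymptotic confidence regions as defined by LSCR and SPS.
{\em Automatica}, 50(2):507--512, 2014.

\bibitem{KVS}
S.~Kolumb\'an, I.~Vajk, and J.~Schoukens.
Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets.
{\em Automatica}, 51:326--331, 2015.

\bibitem{QK}
B.~G. Quinn and P.~J. Kootsookos.
Threshold behavior of the maximum likelihood estimator of frequency.
{\em IEEE Transactions on Signal Processing}, 42(11):3291--3294, 1994.

\bibitem{Sarason}
D.~Sarason.
Generalized interpolation in $H^\infty$.
{\em Transactions of the American Mathematical Society}, 127:179--203, 1967.

\bibitem{SKC}
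Sz.~Szentp\'eteri, P.~Kov\'acs, and B.~Cs. Cs\'aji.
Non-asymptotic confidence regions for separable nonlinear models.
arXiv:2610.39549, 2026.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
{\em Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem{Veres}
S.~Veres.
Asymptotic distributions of likelihood ratios for overparametrized ARMA processes.
{\em Journal of Time Series Analysis}, 8(3):345--357, 1987.

\bibitem{Vershynin}
R.~Vershynin.
{\em High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{WCC}
E.~Weyer, M.~C. Campi, and B.~Cs. Cs\'aji.
Asymptotic properties of SPS confidence regions.
{\em Automatica}, 2017.

\bibitem{YC}
Y.~Yomdin and G.~Comte.
{\em Tame Geometry with Application in Smooth Analysis}.
Lecture Notes in Mathematics 1834. Springer, 2004.

\end{thebibliography}

\end{document}
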